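# Equilibrium Gaps of a Finite-Horizon Status Updating Game with Limited Adversarial Randomization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the finite-horizon status updating game of Banerjee and Ulukus, in which a base station serves $N\ge2$ users by a stationary randomized rule and an open-loop adversary jams up to $\alpha T$ of $T$ slots. The game is known to have no Nash equilibrium without diversity, and to have one with $M\ge 2$ sub-carriers. The first statement concerns a deterministic adversary, while the second uses a randomized one. We determine how far the second can be derandomized, for fixed $N,M,\alpha$ and large $T$. With diversity, a Nash equilibrium with a deterministic adversary exists if and only if $M=2$ and both $T$ and $\alpha T$ are even. In all other cases the duality gap obeys a sharp threshold involving $r=\alpha T \bmod M$. The gap is $e^{-\Theta(T)}$ if $2N\ge(M-1)\max\{r,1\}$, and otherwise it is $(c+o(1))/T^2$ for an explicit $c>0$. Randomizing between two jamming patterns always reduces the gap to at most $e^{-\Omega(T)}$. Without diversity, randomizing among $m\le N$ patterns leaves a gap of $(1-m/N)(\sqrt{m+\alpha}-\sqrt m)^2+O(1/T)$, and $N$ patterns are necessary and sufficient for an equilibrium.

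## I. Introduction

In monitoring and control applications, a receiver needs recent information. The age of information measures this by the time elapsed since the generation of the latest delivered update [1], [2]. Age accumulates between deliveries, so the harm done by a lost packet depends on what happened in the neighboring slots. A jammer must therefore decide how to arrange its attacks in time.

Games between a status updating system and a jammer have been studied with interference in [3] and with continuous-time blocking in [4]. The works closest to ours are [5]–[8]. Reference [5] introduces an adversary that blocks $\alpha T$ of $T$ slots, and shows that one block in the middle of the horizon is optimal against uniform scheduling. Reference [6] and its extended version [7] show that the resulting game has no Nash equilibrium without diversity and has one with diversity. Reference [8] extends the latter equilibrium to a model with power levels. The non-existence result [6, Thm. 3] is for a deterministic blocking matrix. The existence results [6, Thms. 5 and 6] and [8, Thm. 8] let the adversary draw a random sub-carrier in each blocked slot, so they do not settle whether any blocking matrix is part of an equilibrium. General sampling arguments for zero-sum games [9], [10] give approximate equilibria with small support, but their error bounds are not informative for supports of size one or two.

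In this paper, we allow the adversary the same amount of randomization in both models, namely a mixture of at most $m$ blocking matrices, and we measure the resulting duality gap. Without diversity, we find the limit of the gap for every $m\le N$ (Theorem 1). With diversity and $m=1$, we find a sharp threshold between a gap of order $T^{-2}$ and an exponentially small gap (Theorem 2). A second matrix removes this threshold (Theorem 3). Finally, we classify the large horizons for which one matrix gives an exact equilibrium (Theorem 4). There are none with three or more sub-carriers.

Our payoff is the finite-horizon average age of [7]. Reference [6] takes a limit in $T$ in the model with diversity. Our gaps for that model vanish in this limit, and our results do not contradict its randomized equilibrium.

The threshold arises because slots near the two ends of the jammed block matter less than the others. Their shortfalls form two geometric series, which the adversary must share among the sub-carriers. We divide these series by the classical greedy method, which goes back to Kakeya [11]. Related fair division problems appear in [12], [13].

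## II. System Models and Problem Formulation

Fix integers $N,M\ge2$ and a rational $\alpha\in(0,1)$. The horizon $T$ ranges over the integers for which $B=\alpha T$ is an integer. All asymptotics are for $T\to\infty$. Implied constants, and the meaning of "large $T$", may depend on $N,M,\alpha$. We write $\mu=1-1/N$.

Every user starts with age 1. Its age returns to 1 when it receives a packet and otherwise grows by 1. As in [5], ages are read at the end of each slot. Suppose user $i$ misses an update in slot $t$ with probability $f_{i,t}$, independently over slots. Its expected age satisfies $\Delta_i(t)=1+f_{i,t}\Delta_i(t-1)$, so the age averaged over users and slots is

$$
\Delta=1+\frac1{NT}\sum_{i=1}^N\Phi(f_i),\qquad \Phi(f)=\sum_{1\le\tau\le t\le T}f_\tau f_{\tau+1}\cdots f_t. \tag{1}
$$

### A. Model without Diversity

In each slot, the base station independently draws a user from a distribution $\mathbf p$. A *blocking matrix* $\sigma$ specifies in advance at most $B$ slots, and one blocked user in each of them. Thus $f_{i,t}=1$ if user $i$ is blocked in slot $t$, and $f_{i,t}=1-p_i$ otherwise.

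### B. Model with Diversity

In each slot, the base station independently draws a user from $\mathbf p$ and one of $M$ sub-carriers from $\mathbf q$. (Our $M$ is $N_{sub}$ in [6].) A blocking matrix specifies at most $B$ slots, and one blocked sub-carrier in each. Thus $f_{i,t}=1-p_i(1-q_j)$ if sub-carrier $j$ is blocked in slot $t$, and $f_{i,t}=1-p_i$ if none is.

In both models, (1) is convex in $\mathbf p$, because a product of nonnegative nonincreasing affine functions of $p_i$ is convex.

### C. Equilibrium Gap

Let $\pi$ denote the action of the base station, which is $\mathbf p$ or $(\mathbf p,\mathbf q)$. Let $\Sigma_m$ be the set of probability distributions on at most $m$ blocking matrices, and let $\Delta^{\pi,\nu}$ be the expected age under $\nu\in\Sigma_m$. Define

$$
\overline V=\min_\pi\max_\sigma\Delta^{\pi,\sigma},\qquad V_m=\max_{\nu\in\Sigma_m}\min_\pi\Delta^{\pi,\nu},\qquad G_m=\overline V-V_m\ge0 .
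$$

At a pair $(\pi,\nu)$, the two players' gains from their best deviations add up to $\max_\sigma\Delta^{\pi,\sigma}-\min_{\pi'}\Delta^{\pi',\nu}$. The minimum of this sum over all pairs is $G_m$. Hence a Nash equilibrium with at most $m$ matrices exists if and only if $G_m=0$. An $\varepsilon$-Nash equilibrium of this kind exists for $\varepsilon\ge G_m$, and does not exist for $\varepsilon<G_m/2$.

The gap $G_1$ is also the difference between the Stackelberg values when the base station leads and when a deterministic adversary leads.

## III. Equilibrium Gap for Model without Diversity

A *block* is a set of $B$ consecutive slots. We write $\ell_1$ and $\ell_2$ for the numbers of slots before and after it, and call it a *middle block* if $|\ell_1-\ell_2|\le1$. The optimality of middle blocks is due to [5]. We also need uniqueness and stability, which the first lemma provides for both models.

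**Lemma 1.** *Fix $\xi\in(\mu,1]$. For a set $J$ of at most $B$ slots, let $F(J)=\Phi(f)$, where $f_t=\xi$ on $J$ and $f_t=\mu$ elsewhere. The maximum $F^*$ of $F$ is attained exactly at the middle blocks. If $F(J)\ge F^*-o(1)$, then $J$ is a block for large $T$, and $\ell_1,\ell_2\to\infty$.*

**Proof:** Summing over the intervals $I\subseteq[1,T]$ that contain $[\tau,t]$, put

$$
g(\tau,t)=\sum_I\mu^{|I|}=N^2\mu^{t-\tau+1}(1-\mu^\tau)(1-\mu^{T+1-t}).
$$

Let $J=\{t_1<\dots<t_n\}$ and write $f_t=\mu(1+\kappa\mathbf 1_{t\in J})$, where $\kappa>0$. Expand the products in $\Phi$, and group the subsets of $J$ by their first and last elements. This gives

$$
F(J)=F(\emptyset)+\sum_{d=0}^{B-1}\kappa_dF_d(J),\qquad F_d(J)=\sum_{i=1}^{n-d}g(t_i,t_{i+d}),
$$

where $\kappa_0=\kappa$ and $\kappa_d=\kappa^2(1+\kappa)^{d-1}$ for $d\ge1$.

We have $g(t_i,t_{i+d})\le g(t_i,t_i+d)$. The function $t\mapsto g(t,t+d)$ on $\{1,\dots,T-d\}$ is positive, symmetric and strictly concave. So $F_d(J)$ is at most the sum of its $B-d$ largest values. A middle block attains this bound for every $d$, and no other set attains it for $d=0$.

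It follows that if $F(J)\ge F^*-o(1)$, then $F_0(J)$ and $F_1(J)$ are within $o(1)$ of their maxima. These maxima are $BN^2\mu-o(1)$ and $(B-1)N^2\mu^2-o(1)$. Each term of $F_0$ is at most $N^2\mu$, which forces $n=B$, $\mu^{t_1}\to0$ and $\mu^{T+1-t_B}\to0$. The $i$th term of $F_1$ is at most $N^2\mu^{t_{i+1}-t_i+1}$, which forces $t_{i+1}=t_i+1$ for all $i$. ∎

The next lemma bounds the contribution of one user in the model without diversity.

**Lemma 2.** *If a user is scheduled with probability $p>0$ and blocked in $b$ slots, then*

$$
\Phi(f)\le\frac{b(b+1)}2+(T+b)\frac{1-p}p .
$$

*If its blocked set is empty or a middle block, equality holds up to $O(1)$, uniformly for $p$ bounded away from zero.*

**Proof:** The unblocked slots separate possibly empty blocked runs of lengths $g_0,\dots,g_{T-b}$. An interval containing exactly $k$ unblocked slots contributes $(1-p)^k$. For $k=0$ there are $\sum_ig_i(g_i+1)/2$ such intervals. For $k\ge1$ their number is

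$$
\sum_i(g_i+1)(g_{i+k}+1)\le T+b+\sum_ig_ig_{i+k}.
$$

The bound follows from $\sum_ig_i(g_i+1)/2+\sum_{i<j}g_ig_j=b(b+1)/2$. In the two special cases, the number is $b(b+1)/2$ for $k=0$ and $T+b-k+1$ for $1\le k\le\lfloor(T-B)/2\rfloor$. The error is therefore $O(1)$. ∎

We can now find the gap. The case $m=1$ is a quantitative form of [6, Thm. 3].

**Theorem 1.** *In the model without diversity, for $1\le m\le N$,*

$$
G_m=\Big(1-\frac mN\Big)\big(\sqrt{m+\alpha}-\sqrt m\big)^2+O(1/T).
$$

*Moreover, $G_N=0$ for large $T$.*

**Proof:** Put $\Delta_0=B(B-1)/(2NT)$ and $W_m=(N-m+\sqrt{m(m+\alpha)})^2/N$. Expanding the square gives

$$
N+\alpha-W_m=(1-m/N)(\sqrt{m+\alpha}-\sqrt m)^2. \tag{2}
$$

Suppose that $\sigma$ blocks user $i$ in $b_i$ slots. Let $i^*$ be a most blocked user and let $b'=\sum_{i\ne i^*}b_i$. Every $b_i$ is at most $B-b'$, and $B-b'\ge1$, so $\sum_ib_i(b_i-1)\le B(B-1-b')$. If all $p_i\ge1/(2N)$ and $T$ is large, Lemma 2 gives

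$$
\begin{aligned}
\Delta^{\mathbf p,\sigma}&\le\frac1N\sum_i\Big(\frac{b_i(b_i-1)}{2T}+\frac{1+b_i/T}{p_i}\Big)\\
&\le\Delta_0+\frac1N\Big(\sum_i\frac1{p_i}+\frac\alpha{p_{i^*}}\Big)-\frac{\alpha b'}{4N}.
\end{aligned}\tag{3}
$$

Given $\nu\in\Sigma_m$, let $\beta_i=\alpha\Pr_\nu(i^*=i)$, and choose $p_i$ proportional to $\sqrt{1+\beta_i}$, as in [6, Thm. 1]. Then (3) applies and bounds the age by $\Delta_0+(\sum_i\sqrt{1+\beta_i})^2/N$. The $\beta_i$ sum to $\alpha$ and at most $m$ of them are nonzero. Concavity gives $V_m\le\Delta_0+W_m$.

Conversely, let the adversary choose one of the first $m$ users uniformly and block it throughout a middle block. Put $\beta_i=\alpha/m$ for these users and $\beta_i=0$ for the others. Let $p_0=1/(N(N+1))$. Since (1) is nonincreasing in each $p_i$, Lemma 2 shows that for every $\mathbf p$ the age is at least

$$
\Delta_0+\frac1N\sum_i\frac{1+\beta_i}{\max\{p_i,p_0\}}-O(1/T).
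$$

If some $p_i<p_0$, the middle term is at least $N+1>W_m$. Otherwise it is at least $W_m$ by the Cauchy–Schwarz inequality. Thus $V_m=\Delta_0+W_m+O(1/T)$.

Uniform $\mathbf p$ in (3) gives $V_N\le\overline V\le\Delta_0+N+\alpha$. Since $W_N=N+\alpha$, the formula for $G_m$ follows from (2).

Finally, let $\mathbf p$ be uniform and $T$ large. By (3), any matrix with $b'\ge1$ yields less than a middle block on one user. By Lemma 1 with $\xi=1$, such a block is therefore a best response. If the adversary places a fixed middle block on a uniformly chosen user, the age is convex and symmetric in $\mathbf p$, so uniform $\mathbf p$ is a best response in turn. Hence $G_N=0$. ∎

## IV. Equilibrium Gap for Model with Diversity

From now on we use the constants

$$
\lambda=\mu+\frac1{NM},\qquad A=\frac1{1-\lambda}=\frac{NM}{M-1},\qquad D=\frac{2A}M=\frac{2N}{M-1}.
$$

Note that $2A=2N+D$. Let $r\in\{0,\dots,M-1\}$ be the remainder of $B$ modulo $M$, and let $\mathbf u$ be the uniform distribution on the sub-carriers.

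The age is convex and symmetric in $\mathbf p$, so uniform $\mathbf p$ is always optimal. The age then equals $1+\Psi_\sigma(\mathbf q)/T$. Here $\Psi_\sigma(\mathbf q)=\Phi(f)$, where $f_t=\mu+q_j/N$ if sub-carrier $j$ is blocked in slot $t$, and $f_t=\mu$ if none is. For a mixture, $\Psi_\nu$ denotes the average of $\Psi_\sigma$.

Let $F^*$ be as in Lemma 1 with $\xi=\lambda$. Then $\Psi_\sigma(\mathbf u)\le F^*$ for all $\sigma$. If the adversary picks one sub-carrier uniformly and blocks it throughout a middle block, then $\Psi_\nu(\mathbf q)=\frac1M\sum_j\varphi(q_j)$ for a polynomial $\varphi$ with nonnegative coefficients. By convexity this is at least $\varphi(1/M)=F^*$. Therefore

$$
G_M=0,\qquad TG_m=F^*-\max_{\nu\in\Sigma_m}\min_{\mathbf q}\Psi_\nu(\mathbf q). \tag{4}
$$

### A. Loads of the Sub-Carriers

Define $L_1=R_T=1$, $L_{t+1}=1+f_tL_t$ and $R_{t-1}=1+f_tR_t$. Then $\partial\Phi/\partial f_t=L_tR_t$. Let $c(t)$ be the sub-carrier blocked in slot $t$, and let $n_j$ be the number of slots in which $j$ is blocked. The second derivative in a direction $\mathbf v$ is

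$$
\nabla^2\Psi_\sigma(\mathbf q)[\mathbf v]=\frac2{N^2}\sum_{\tau<t\text{ blocked}}v_{c(\tau)}v_{c(t)}\,L_\tau f_{\tau+1}\cdots f_{t-1}R_t . \tag{5}
$$

Bounding every $f_t$ by $\mu+\|\mathbf q\|_\infty/N$ and using $2|v_iv_j|\le v_i^2+v_j^2$, we obtain, for $\|\mathbf q\|_\infty<1$,

$$
\big|\nabla^2\Psi_\sigma(\mathbf q)[\mathbf v]\big|\le\frac{2N}{(1-\|\mathbf q\|_\infty)^3}\sum_jn_jv_j^2. \tag{6}
$$

At $\mathbf q=\mathbf u$, the factor in front of the sum is $2A^3/N^2$.

Now suppose that the blocked slots form a block. Number its positions $k=0,\dots,B-1$, and let $C_j$ be the set of positions at which sub-carrier $j$ is blocked. At $\mathbf q=\mathbf u$ and position $k$, the recursions give $L=A(1-x\lambda^k)$ and $R=A(1-y\lambda^{B-1-k})$, where

$$
x=\frac{1+(M-1)\mu^{\ell_1+1}}M,\qquad y=\frac{1+(M-1)\mu^{\ell_2+1}}M . \tag{7}
$$

Consequently,

$$
\frac{\partial\Psi_\sigma}{\partial q_j}(\mathbf u)=\frac{A^2}NS_j,\qquad S_j=\gamma n_j-E_j, \tag{8}
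$$

where

$$
\gamma=1+xy\lambda^{B-1},\qquad E_j=\sum_{k\in C_j}\big(x\lambda^k+y\lambda^{B-1-k}\big).
$$

We call $S_j$ the *load* of sub-carrier $j$. The *imbalance* $\mathbf s$ is the vector of loads with their mean subtracted. We write $\|\cdot\|$ for the Euclidean norm.

As $\ell_1,\ell_2\to\infty$, both $x$ and $y$ tend to $1/M$. This leads to the following limiting problem. For each $k\ge0$ there are two *items* of size $\lambda^k/M$, a left one and a right one. Their total size is $D$. A *configuration* consists of integers $z_1,\dots,z_M$ with sum $r$, together with an assignment of all items to sub-carriers. If sub-carrier $j$ receives total size $\delta_j$, the *cost* of the configuration is

$$
\sum_j\Big(z_j-\delta_j-\frac{r-D}M\Big)^2=\sum_j(z_j-\delta_j)^2-\frac{(r-D)^2}M .
$$

The following lemma solves this problem.

**Lemma 3.** *The minimum cost $\Lambda$ is attained. If $D\ge\max\{r,1\}$, then $\Lambda=0$. Otherwise*

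$$
\Lambda=(r-D)^2\Big(\frac1K-\frac1M\Big)+\frac2{M^2}\sum_{k=0}^{h-1}\lambda^{2k}+D^2\Big(\frac{\lambda^{2h}}{K-2h}-\frac1K\Big)>0, \tag{9}
$$

*where $K=r$ if $r\ge1$, $K=M$ if $r=0$, and $h=\max\{0,\lceil K/2\rceil-N\}$.*

**Proof:** We first show that the items from any index onwards can be divided among $P$ sub-carriers

- (a) with any prescribed nonnegative totals of the correct sum, if $P\le2A-1$;
- (b) with equal totals, if $P\le2N$.

For (a), take the items in decreasing order, and give each to the sub-carrier that is furthest below its target. When an item of size $w$ is to be placed, the unplaced items total at least $w+2w\lambda A=(2A-1)w\ge Pw$. Hence the item fits. The unplaced total tends to zero, so all targets are met.

For (b), the case $P<2N$ follows from (a). If $P=2N$, apply the same rule to the left items with $N$ sub-carriers, and to the right items with the other $N$. In each of these divisions the unplaced total is $Aw\ge Nw$.

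*Constructions.* Take $z_j=1$ for $j\le r$ and $z_j=0$ otherwise.

Suppose $D\ge\max\{r,1\}$, so that $M\le2N+1$. If $M\le2N$, then $M\le 2A-1$, and (a) with targets $z_j+(D-r)/M$ gives cost zero. If $M=2N+1$, then $D=1$ and $r\le1$. For $r=1$, give all items to sub-carrier 1. For $r=0$, give each of the two largest items its own sub-carrier, and divide the rest equally among the other $2N-1$. The cost is zero in both cases.

Suppose $D<\max\{r,1\}$. Use only the first $K$ sub-carriers. Give each of the $2h$ largest items its own sub-carrier, and divide the rest equally among the remaining $K-2h\le2N$. The cost is

$$
(r-D)^2\Big(\frac1K-\frac1M\Big)+\sum_{j\le K}\Big(\delta_j-\frac DK\Big)^2,
$$

which equals the expression in (9). If $r\ge1$, the first term is positive. If $r=0$, the second is positive, because the largest item $1/M$ exceeds $D/M$.

*Lower bound when $1\le D<r$.* Here $r\le M-1\le2N$, so $h=0$. In any configuration the $r$ largest $z_j$ sum to at least $r$. The corresponding values $z_j-\delta_j$ therefore sum to at least $r-D$. By the Cauchy–Schwarz inequality, the cost is at least $(r-D)^2(1/r-1/M)$.

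*Lower bound when $D<1$.* If $z_i\ge z_j+2$, moving one unit from $z_i$ to $z_j$ lowers the cost, since $(z_i-\delta_i)-(z_j-\delta_j)>1$. So we may assume that all $z_j\in\{0,1\}$. If $z_i=1$ and $z_j=0$, moving the items of $j$ to $i$ changes the cost by $-2\delta_j(1-\delta_i)\le0$. It remains to minimize $\sum_j\delta_j^2$ over divisions among $K$ sub-carriers.

For $h=0$, the equal division is optimal. For $h\ge1$, the $2h$ single items are the largest totals in our construction, because

$$
K-2h\ge2N-1\ge2N+D-2=MD\lambda .
$$

In any division, the sum of the $i$ largest totals is at least the sum of the $i$ largest items. This sum of totals is also concave in $i$ and equals $D$ at $i=K$. Hence every division majorizes ours, and ours minimizes the sum of squares. ∎

Say that a block *matches a configuration to depth $H$* if both of the following hold:

- $n_j=(B-r)/M+z_j$ for every $j$;
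- for every $k<H$, the left and right items of index $k$ belong to the sub-carriers blocked at positions $k$ and $B-1-k$, respectively.

In this case (7) and (8) give

$$
S_j=\frac{B-r}M+z_j-\delta_j+O\big(\lambda^H+\mu^{\ell_1}+\mu^{\ell_2}+B\lambda^B\big). \tag{10}
$$

Every block matches some configuration to depth $B$. Therefore

$$
\|\mathbf s\|\ge\sqrt\Lambda-o(1)\quad\text{whenever }\ell_1,\ell_2\to\infty. \tag{11}
$$

### B. From Loads to the Equilibrium Gap

Equal loads alone do not give an equilibrium, because $\Psi_\sigma$ need not be convex. For example, let $M=2$ with $B$ and $T$ even, and alternate the two sub-carriers along the middle block. The loads are equal. Yet by using only one sub-carrier, the base station lowers the mean age within the block from $2N$ to $2N-\frac12$, up to $O(1/T)$. Our construction avoids this by using long runs.

Given a configuration and $0\le H\le B/(5M)$, its *realization of depth $H$* is the following matrix on a middle block. The first $H$ and last $H$ positions follow the assignment of the items. The other positions form $M$ consecutive runs, one on each sub-carrier, with lengths chosen so that $n_j=(B-r)/M+z_j$. For a fixed configuration and large $T$, each run has length $B/M+O(H+1)$, and this length is at least $B/(2M)$.

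**Lemma 4.** *There is $\eta\in(0,\alpha/(5M))$ with the following property. Fix a probability distribution on finitely many configurations. Let $\nu$ be the mixture of their realizations of depth $H\le\eta T$, and let $\mathbf s$ be its average imbalance. For large $T$,*

$$
F^*-\min_{\mathbf q}\Psi_\nu(\mathbf q)=O\big(\|\mathbf s\|^2/T\big).
$$

*If $H=o(T)$, the left side equals $(1+o(1))AM\|\mathbf s\|^2/(4B)$.*

**Proof:** We have $\Psi_\nu(\mathbf u)=F^*\le(A-1)T$. Choose $\bar q\in(1/M,1)$ such that $\frac\alpha{2M}\big(\frac N{1-\bar q}-1\big)>A$. If $q_j>\bar q$, the intervals inside the run on sub-carrier $j$ already contribute at least $AT-O(1)$. So every minimizer lies in the convex set $\mathcal Q$ of distributions with $\|\mathbf q\|_\infty\le\bar q$.

On $\mathcal Q$, all $f_t\le\rho:=\mu+\bar q/N<1$, so all $L_t,R_t=O(1)$. We split the sum (5) for one realization into two parts.

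Inside the run on sub-carrier $j$, we have $L_t=N/(1-q_j)+O(\rho^d)$ at distance $d$ from the start of the run. The same holds for $R_t$ at distance $d$ from its end. Hence the sum of $L_\tau f_{\tau+1}\cdots f_{t-1}R_t$ over the pairs in this run equals its length times $N^3/(1-q_j)^3$, up to $O(1)$.

Among the remaining pairs, $O(H+d)$ are at distance $d$, and each contributes $O(\rho^d\|\mathbf v\|^2)$. Thus, uniformly on $\mathcal Q$,

$$
\nabla^2\Psi_\nu(\mathbf q)[\mathbf v]=\frac{2NB}M\sum_j\frac{v_j^2}{(1-q_j)^3}+O\big((H+1)\|\mathbf v\|^2\big). \tag{12}
$$

The constant multiplying $H$ depends only on $N,M,\alpha$. For small $\eta$ and large $T$, (12) is therefore at least $NB\|\mathbf v\|^2/M$. For $\mathbf u+\mathbf v\in\mathcal Q$, equation (8) then gives

$$
\Psi_\nu(\mathbf u+\mathbf v)\ge F^*-\frac{A^2}N\|\mathbf s\|\|\mathbf v\|+\frac{NB}{2M}\|\mathbf v\|^2 .
$$

This proves the first claim. It also shows that a minimizer has $\|\mathbf v\|=O(\|\mathbf s\|/T)$, which is $O(1/T)$ by (10). If $H=o(T)$, then in this range (12) gives

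$$
\Psi_\nu(\mathbf u+\mathbf v)=F^*+\frac{A^2}N\langle\mathbf s,\mathbf v\rangle+(1+o(1))\frac{A^3B}{N^2M}\|\mathbf v\|^2 .
$$

Without the factor $1+o(1)$, this quadratic is minimized at the feasible displacement $\mathbf v=-NM\mathbf s/(2AB)$, where it equals $F^*-AM\|\mathbf s\|^2/(4B)$. The second claim follows. ∎

The next theorem gives the threshold. Its lower bound holds over all blocking matrices, consecutive or not.

**Theorem 2.** *In the model with diversity, let $r=\alpha T\bmod M$.*

1. *If $2N\ge(M-1)\max\{r,1\}$, then $G_1\le e^{-\Omega(T)}$.*
2. *Otherwise, with $\Lambda>0$ given by (9),*

$$
G_1=\Big(\frac{NM^2\Lambda}{4\alpha(M-1)}+o(1)\Big)\frac1{T^2}.
$$

**Proof:** There are finitely many values of $r$, so fix one and take a configuration of cost $\Lambda$.

In the first case $\Lambda=0$. By (10), the realization of depth $\lfloor\eta T\rfloor$ has $\|\mathbf s\|\le e^{-\Omega(T)}$. Lemma 4 and (4) give the claim.

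In the second case, the realization of depth $\lfloor\sqrt T\rfloor$ has $\|\mathbf s\|^2\to\Lambda$. Lemma 4 and (4) give

$$
TG_1\le(1+o(1))\frac{AM\Lambda}{4B}. \tag{13}
$$

For the converse, let $\sigma$ attain $V_1$. By (13),

$$
\Psi_\sigma(\mathbf q)\ge F^*-O(1/T)\quad\text{for all }\mathbf q. \tag{14}
$$

Taking $\mathbf q=\mathbf u$, Lemma 1 shows that the blocked slots form a block with $\ell_1,\ell_2\to\infty$. So (11) applies. By (6) and (8), for $\mathbf v$ with zero sum and norm $O(1/T)$,

$$
\Psi_\sigma(\mathbf u+\mathbf v)\le F^*+\frac{A^2}N\langle\mathbf s,\mathbf v\rangle+(1+o(1))\frac{A^3}{N^2}\sum_jn_jv_j^2. \tag{15}
$$

Take $\mathbf v=-\mathbf s/(T\|\mathbf s\|)$. Comparing (14) with (15) shows that $\|\mathbf s\|=O(1)$, and hence $n_j=B/M+O(1)$ by (8). We may now take $\mathbf v=-NM\mathbf s/(2AB)$ in (15), which gives

$$
TG_1\ge(1-o(1))\frac{AM\|\mathbf s\|^2}{4B}.
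$$

By (11), this matches (13). Substituting $A=NM/(M-1)$ and $B=\alpha T$ completes the proof. ∎

For example, take two users, four sub-carriers and $\alpha=1/2$. The gap is exponentially small when $B\equiv0,1\pmod4$. It is asymptotic to $16/(27T^2)$ when $B\equiv2$, and to $100/(81T^2)$ when $B\equiv3$.

We next show that one biased coin flip, made before the first slot, removes the threshold.

**Theorem 3.** *In the model with diversity, $G_2\le e^{-\Omega(T)}$ for all fixed $N,M\ge2$ and $\alpha$.*

**Proof:** Assign all items to sub-carrier 1, so that $\boldsymbol\delta=D\mathbf e_1$. Let $P=M(M-1)$ and define

$$
\mathbf z^0=D\mathbf e_1+\frac{r-D}M\mathbf 1,\qquad \mathbf z^1=r\mathbf e_1,\qquad\mathbf z^2=\mathbf z^1+P(\mathbf z^0-\mathbf z^1).
$$

Since $D=2N/(M-1)$, both $\mathbf z^1$ and $\mathbf z^2$ are integer vectors with sum $r$. Mix the realizations of depth $\lfloor\eta T\rfloor$ of these two configurations, with probabilities $1-1/P$ and $1/P$. The average of $\mathbf z-\boldsymbol\delta$ is $\mathbf z^0-\boldsymbol\delta$, a constant vector. By (10), the average imbalance has norm at most $e^{-\Omega(T)}$. Now apply Lemma 4 and (4). ∎

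## V. Exact Nash Equilibrium for Model with Diversity

It remains to decide when $G_1$ is exactly zero. We use Mahler's theorem on unit equations [14]: for any finite set of primes, the equation $X-Y=1$ has only finitely many solutions in positive rationals whose numerators and denominators are products of these primes.

**Lemma 5.** *For large $T$, a matrix whose blocked slots form a middle block can have all loads equal only if $M=2$ and both $B$ and $T$ are even.*

**Proof:** Suppose that the loads are equal. By (8), and since $0<x,y<1$,

$$
(n_i-n_j)\gamma=E_i-E_j,\qquad|n_i-n_j|\le2A\qquad\text{for all }i,j. \tag{16}
$$

*Case 1: $T-B$ is even.* Then $x=y$. Fix $i\ne j$ and put

$$
d=n_i-n_j,\qquad\epsilon_k=\mathbf 1_{k\in C_i}-\mathbf 1_{k\in C_j},\qquad Q(w)=\sum_{k=0}^{B-1}(\epsilon_k+\epsilon_{B-1-k})w^k .
$$

Write $\lambda=a/b$ in lowest terms. Multiplying (16) by $b^{B-1}$ gives an equation for $x$ with integer coefficients:

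$$
d\,a^{B-1}x^2-b^{B-1}Q(\lambda)\,x+d\,b^{B-1}=0 .
$$

Suppose $d\ne0$. By the rational root theorem, every prime in the numerator or denominator of $x$ divides $abd$, and so is at most $2NM$. By (7), $X=Mx$ and $Y=(M-1)\mu^{\ell_1+1}$ then solve $X-Y=1$ using only primes up to $2NM$. Different values of $\ell_1$ give different solutions, so Mahler's theorem bounds $\ell_1$.

For large $T$ we therefore have $d=0$ and $Q(\lambda)=0$. If $Q$ were a nonzero polynomial, $b$ would divide its leading coefficient, which has absolute value at most 2. But $b\ge3$, since $1/2<\lambda<1$. Hence $\epsilon_k=-\epsilon_{B-1-k}$ for all $k$, so $C_j$ is the mirror image of $C_i$.

This holds for every pair $i\ne j$. The sets $C_j$ are disjoint, and they are nonempty because their common load is positive. Thus $M=2$ and $B$ is even, and so is $T$.

*Case 2: $T-B$ is odd.* We derive a contradiction. If $M>2N+1$, then $\Lambda>0$ and (11) excludes equal loads. So let $M\le2N+1$. By symmetry, assume $\ell_2=\ell_1+1$.

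Let $\operatorname{ord}$ denote the valuation at a prime factor of $N$. Then $\operatorname{ord}\mu=-\operatorname{ord}N<0$. For large $T$, (7) gives

$$
\operatorname{ord}x=-\ell_1\operatorname{ord}N+O(1),\qquad\operatorname{ord}y=\operatorname{ord}x-\operatorname{ord}N .
$$

If $\operatorname{ord}\lambda\le0$, then $\operatorname{ord}\gamma=\operatorname{ord}(xy\lambda^{B-1})$, while $\operatorname{ord}(E_i-E_j)\ge\operatorname{ord}(y\lambda^{B-1})$. By (16), the bounded integer $n_i-n_j$ has valuation at least $-\operatorname{ord}x$, which tends to infinity. So this integer is zero. In other words,

$$
\operatorname{ord}\lambda\le0\quad\Longrightarrow\quad E_1=\dots=E_M. \tag{17}
$$

Since $2\le M\le2N+1$, there are three possibilities.

(i) *$N$ does not divide $M-1$.* Choose the prime so that $\operatorname{ord}(M-1)<\operatorname{ord}N$. Then $\lambda=1-\frac{M-1}{NM}$ has negative valuation. Among the $2B$ numbers $x\lambda^k$ and $y\lambda^k$, the number $y\lambda^{B-1}$ has strictly the smallest valuation. It occurs in exactly one $E_j$, which contradicts (17).

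(ii) *$M=2N+1$.* Here $\lambda=\frac{2N-1}{2N+1}$ has valuation zero, and $A=M/2$. The mean of the $E_j$ is $(x+y)(1-\lambda^B)/2<x$. The sub-carrier blocked at position 0 has $E_j\ge x$, which contradicts (17).

(iii) *$M=N+1$.* Here $\lambda=\frac N{N+1}$ has valuation $\operatorname{ord}N>0$, so $y$ has strictly the smallest valuation among the $2B$ numbers. Take $i$ with $B-1\in C_i$, and any $j\ne i$. Then $\operatorname{ord}(E_i-E_j)=\operatorname{ord}y$. By (16), $\operatorname{ord}\gamma=\operatorname{ord}y+O(1)<0$, so $\operatorname{ord}\gamma=\operatorname{ord}(xy\lambda^{B-1})$. It follows that $\operatorname{ord}(x\lambda^{B-1})=O(1)$. This means $B-\ell_1=O(1)$, that is, $(3\alpha-1)T=O(1)$. For large $T$ this forces $\alpha=1/3$. But then $T-B=2B$ is even, a contradiction. ∎

The last theorem classifies the exact equilibria. It also shows that, outside these, the decay in the first part of Theorem 2 cannot be faster than exponential.

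**Theorem 4.** *For large $T$, the model with diversity has a Nash equilibrium with a deterministic blocking matrix if and only if $M=2$ and both $T$ and $\alpha T$ are even. In all other cases,*

$$
G_1=\Omega\big(T^{-2}(NM)^{-2T}\big).
$$

*In those cases, $G_1=e^{-\Theta(T)}$ whenever $2N\ge(M-1)\max\{r,1\}$.*

**Proof:** Let $M=2$ with $B$ and $T$ even. Block sub-carrier 1 on the first half of the middle block, and sub-carrier 2 on the second half. This is a realization of depth 0. Since $x=y$ and the halves are mirror images, $\mathbf s=0$. Lemma 4 and (4) give $G_1=0$ for large $T$.

In all other cases, put $\theta=(NM)^{-T}$ and let $\sigma$ be any matrix. At $\mathbf q=\mathbf u$, each $f_t$ is an integer multiple of $1/(NM)$. Hence $F^*$, $\Psi_\sigma(\mathbf u)$ and the partial derivatives of $\Psi_\sigma$ at $\mathbf u$ are integer multiples of $\theta$.

If the blocked slots do not form a middle block, Lemma 1 gives $\Psi_\sigma(\mathbf u)\le F^*-\theta$.

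If they do, Lemma 5 shows that two partial derivatives differ, necessarily by at least $\theta$. Move a probability $\varepsilon\le1/(2M)$ from the sub-carrier with the larger derivative to the other one. By (6), this lowers $\Psi_\sigma$ by at least $\theta\varepsilon-O(T\varepsilon^2)$. Choosing $\varepsilon$ to be a small constant times $\theta/T$ makes the decrease $\Omega(\theta^2/T)$.

In both situations $\min_{\mathbf q}\Psi_\sigma(\mathbf q)\le F^*-\Omega(\theta^2/T)$, and (4) gives the lower bound. The final statement follows from Theorem 2. ∎

Two questions remain open for the model with diversity. We have not determined the constant in the exponent of $e^{-\Theta(T)}$. Also, for $M\ge3$ and large $T$, Theorem 4 and (4) show only that the least number of matrices in an exact equilibrium lies between 2 and $M$.

## References

[1] S. Kaul, R. D. Yates, and M. Gruteser. Real-time status: How often should one update? In *IEEE Infocom*, 2012.

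[2] R. D. Yates, Y. Sun, D. R. Brown III, S. K. Kaul, E. Modiano, and S. Ulukus. Age of information: An introduction and survey. *IEEE JSAC*, 39(5):1183–1210, 2021.

[3] G. D. Nguyen, S. Kompella, C. Kam, J. E. Wieselthier, and A. Ephremides. Impact of hostile interference on information freshness: A game approach. In *WiOpt*, 2017.

[4] Y. Xiao and Y. Sun. A dynamic jamming game for real-time status updates. arXiv:1803.03616, 2018.

[5] S. Banerjee and S. Ulukus. Age of information in the presence of an adversary. arXiv:2202.04050, 2022.

[6] S. Banerjee and S. Ulukus. Game theoretic analysis of an adversarial status updating system. arXiv:2202.05233, 2022.

[7] S. Banerjee and S. Ulukus. The freshness game: Timely communications in the presence of an adversary. arXiv:2302.14024, 2023.

[8] S. Banerjee, S. Ulukus, and A. Ephremides. Age of information of a power constrained scheduler in the presence of a power constrained adversary. arXiv:2301.01276, 2023.

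[9] I. Althöfer. On sparse approximations to randomized strategies and convex combinations. *Linear Algebra and its Applications*, 199:339–355, 1994.

[10] R. J. Lipton and N. E. Young. Simple strategies for large zero-sum games with applications to complexity theory. In *ACM STOC*, 1994.

[11] S. Kakeya. On the partial sums of an infinite series. *Science Reports of the Tôhoku Imperial University*, 3, 1914.

[12] J. Cooper and A. Dutle. Greedy Galois games. arXiv:1110.1137, 2011.

[13] A. Ravsky. The fair soup division and approximating numbers. arXiv:2102.00309, 2021.

[14] K. Mahler. Zur Approximation algebraischer Zahlen I. *Mathematische Annalen*, 107:691–730, 1933.
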